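# Spectral Correction of Arbitrary Targets and the Exact Minimax Error of Classification from Linearly Many Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the sample size is proportional to the dimension $d$, the optimal classification error under Gaussian features has been computed for particular targets, such as multi-index models and random networks. We treat an arbitrary measurable target composed with an unknown linear map. First, a dimension-free inequality shows that $O(d)$ samples cannot reveal more of the target than its spectral correction, a function of boundedly many projections and of the norm. Second, for every target that is insensitive to the norm, we obtain the limiting minimax error from a variational formula. The formula covers known covariance, unknown covariance and unlabeled data. When the covariance is unknown, covariances with finitely many small spikes are least favorable.

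## I. Introduction

Classification with Gaussian features is a standard setting for asking what can be learned when the sample size $n$ is comparable to the dimension $d$. A label is generated from $w\sim N(0,I_d)$ by a target function $f$, and the learner sees $x=Aw$ for an unknown matrix $A$. The problem is to find the smallest achievable test error.

One line of work solves this problem for a specified target and a known covariance. Barbier et al. [1] treated functions of one projection, and Aubin et al. [2] treated a fixed number of projections. Cui et al. [3] conjectured that wide random networks behave like noisy single-index models, and Camilli et al. [4] proved such a reduction. A second line gives lower bounds for rotation-invariant learners on chosen targets, as in Ng [5] and Li et al. [6]. These results do not say which part of a general target is learnable, or with what error.

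An unknown covariance adds a further difficulty. Classifiers that are invariant under linear maps see only the column space of the data, as in Davis et al. [7]. This leads to column-orthogonal designs, for which the single-index replica formula is stated as a conjecture in Maillard et al. [8]. Algorithms for orthogonally invariant designs are analyzed by Zhang et al. [9], and the best unregularized convex loss is found by Taheri et al. [10].

A point of comparison is the spectrally corrected discriminant of Luo et al. [11]. It retains finitely many large and small spikes and assigns one common variance to all other directions. It therefore depends on a test point only through finitely many projections and the norm. In [11] this form comes from a model assumption. We show that the sample size forces it, whatever the target. This reduction gives the exact minimax error without any assumption of smoothness, width or index structure. To our knowledge, no formula of this generality was available, even for known covariance.

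Our least favorable prior is in the spirit of Kiefer and Schwartz [12]. The finite-index calculation adds one constraint at a time, as in Reeves and Pfister [13], and then uses the interpolation and Hamilton–Jacobi methods of [14], [15].

Section II defines the spectral correction and the variational problem. Section III states the results, and Section IV gives two examples. The longer proofs are in the Appendix.

## II. Methodology

### A. Minimax error and invariant classifiers

A *target* is a measurable map $f$ from $\mathbb R^d$ to the probability vectors on $\{1,\dots,L\}$. Let $W$ have independent rows $w_1,\dots,w_N\sim N(0,I_d)$, and draw $y_i$ from $f(w_i)$. The learner knows $f$, observes $X=WA^T$ and $y_1,\dots,y_n$, and must label a fresh point. Define
$$R(n,N)=\inf_{\text{learners}}\ \sup_A\ \mathbb P(\text{error}).$$
Here $A$ ranges over invertible matrices when the covariance is unknown, and over orthogonal matrices when it is known.

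The column space $V\subset\mathbb R^N$ of $X$ does not depend on $A$. For $n<N$, let $R^{\rm inv}(n,N)$ be the Bayes error for predicting $y_N$ from $(V,y_1,\dots,y_n)$. It is nonincreasing in both arguments, and
$$R(n,N)\le R^{\rm inv}(n,N+1).\tag{1}$$

Norms of functions refer to the standard Gaussian measure, and $\|\cdot\|_1$ sums over components.

### B. The spectrally corrected target

Expand $f$ in spherical harmonics on each centered sphere. Harmonics of degree $j$ can be identified with traceless symmetric $j$-tensors, isometrically and compatibly with rotations. The degree-$j$ part of $f$ is then a tensor $\tau_j$ whose entries are $\mathbb R^L$-valued functions of the radius. Define a $d\times d$ matrix $M\succeq0$ by
$$\xi^TM\xi=\sum_{j\ge1}\|\tau_j(\xi,\cdot,\dots,\cdot)\|^2 .$$
Then $\operatorname{tr}M\le\|f\|_2^2\le1$. This matrix is a normalized relative of the influence matrices used in multi-index learning [16].

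Rotating $f$ does not change $R$. We therefore choose coordinates in which $M$ is diagonal with nonincreasing entries. The *spectral correction* of order $k$ is
$$f^{[k]}=\mathbb E\big[f(w)\mid w^{(1)},\dots,w^{(k)},\|w\|\big],$$
where $w^{(j)}$ is the $j$-th coordinate.

**Remark 1.** For a traceless quadratic form $w^TSw$, the same construction gives $M\propto S^2$. The correction keeps the $k$ eigenvalues of largest modulus, of either sign, and replaces the others by their mean. This is the form of the matrices used in [11].

### C. The core and the potential

Consider a sequence of targets $f_d$, each in the coordinates just chosen, as functions on the Gaussian space $\mathbb R^{\mathbb N}$. A weak $L^2$ limit $f_\infty$ is again a target. We call it the *core*.

Let $\mathcal Q$ be the set of infinite symmetric matrices with $0\preceq q\preceq I$. It is compact under entrywise convergence. For $q\in\mathcal Q$, write $w=v+v'$ with independent $v\sim N(0,q)$ and $v'\sim N(0,I-q)$. Draw $Y$ from $f_\infty(w)$, and put
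$$p_q=\mathbb P(Y=\cdot\mid v),\qquad J(q)=I(Y;v),\qquad \operatorname{err}(q)=1-\mathbb E\max_y p_q(y).$$
The law of $p_q$ is continuous in $q$. This is clear for a Lipschitz function of finitely many coordinates, and $L^1$ approximation of $f_\infty$ controls $p_q$ uniformly in $q$.

For $1<\kappa<\infty$ define
$$c_\kappa(x)=-\tfrac12\Big[\log(1-x)+(\kappa-1)\log\Big(1+\frac{x}{\kappa-1}\Big)\Big],$$
and let $c_\infty(x)=-\frac12[\log(1-x)+x]$. With $q_k$ the leading $k\times k$ block of $q$, set
$$\mathcal C_\kappa(q)=\sup_k\operatorname{tr}c_\kappa(q_k),\qquad 
\Psi_{\alpha,\kappa}(q)=\alpha J(q)-\mathcal C_\kappa(q).$$
The potential $\Psi_{\alpha,\kappa}$ is upper semicontinuous, so its set $\mathcal S(\alpha,\kappa)$ of maximizers is nonempty and compact. Each $c_\kappa$ is increasing, and
$$c_\kappa(x)\ge \frac{x^2}4,\qquad |c_\kappa(x)-c_{\kappa'}(x)|\le\frac{x^2}{4}\Big|\frac1{\kappa-1}-\frac1{\kappa'-1}\Big|.\tag{2}$$
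Hence every maximizer satisfies $\operatorname{tr}q^2\le4\alpha\log L$. Moreover, the maximum is continuous in $(\alpha,\kappa)$, and limits of maximizers are maximizers, including as $\kappa\to\infty$.

## III. Theoretical Results

The asymptotic results use the following assumptions.

**Assumption 1.** $L$ is fixed and $n/d\to\alpha\in(0,\infty)$. Either the covariance is unknown and $N/d\to\kappa\in(1,\infty)$, or it is known and we set $\kappa=\infty$.

**Assumption 2.** If $\rho$ is an independent copy of $\|w\|$, then $\mathbb E\,|f_d(w)-f_d(\rho w/\|w\|)|\to0$.

This holds for every target that depends only on the direction of $w$. Examples are the decisions of bias-free ReLU networks of any depth, width and weights. It also holds for every fixed multi-index model.

**Assumption 3.** The sequence $f_d$ converges weakly to a core $f_\infty$.

By weak compactness, this always holds along a subsequence.

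The first two theorems need none of these assumptions. For a probability measure $\mu$ on $SO(d)$, let $D(\mu)$ be its relative entropy with respect to Haar measure. Write $(Of)(w)=f(O^Tw)$ and $T_\mu f=\int Of\,d\mu(O)$.

**Theorem 1.** There is a universal constant $C$ such that, for $d\ge6$, $2\le k\le d/2$, every target $f$ and every $\mu$,
$$\|T_\mu(f-f^{[k]})\|_1\le CL\sqrt{\frac{1+D(\mu)/d}{\log k}}.$$

**Theorem 2.** In the same range, with known or unknown covariance and any $N$,
$$R(n,N)\ge1-\mathbb E\max_yf^{[k]}_y(w)-CL\sqrt{\frac{1+(n/d)\log L}{\log k}}.$$

*Proof.* Take $A$ Haar on $SO(d)$. Then $X$ is independent of $A$, so the posterior $\mu$ satisfies $\mathbb ED(\mu)\le n\log L$. The predictive distribution at a fresh point is $T_\mu f$. By convexity, $\mathbb E\max_yT_\mu f_y^{[k]}\le\mathbb E\max_yf_y^{[k]}$. Theorem 1 and Jensen's inequality finish the proof. ∎

The next theorem says that the unlearnable part of the target acts as independent label noise.

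**Theorem 3.** Suppose Assumptions 2 and 3 hold and $N=O(d)$. Let $\varepsilon>0$, and let $F$ be a Lipschitz target depending on the first $k$ coordinates, with $\|f_\infty-F\|_1\le\varepsilon$. For large $d$, there are a random rotation $B$, independent of $(W,y)$, and labels $\tilde y_1,\dots,\tilde y_N$ with two properties:

1. Given $W'=WB^T$, the $\tilde y_i$ are independent with laws $F(w_i')$.
2. $\mathbb P(y_i\ne\tilde y_i)\le2\varepsilon$ for every $i$.

**Theorem 4.** Under Assumptions 2 and 3, if $N/d\to\kappa\in(1,\infty)$, then
$$\frac1d\,I(y_1,\dots,y_N;V)\longrightarrow\max_{q\in\mathcal Q}\{\kappa J(q)-\mathcal C_\kappa(q)\}.$$

We can now state the main result.

**Theorem 5.** Under Assumptions 1 to 3,
$$\min_{q\in\mathcal S(\alpha,\kappa)}\operatorname{err}(q)\le\liminf R(n,N)\le\limsup R(n,N)\le\max_{q\in\mathcal S(\alpha,\kappa)}\operatorname{err}(q).$$
For each $\kappa\in(1,\infty]$ and all but countably many $\alpha$, the two ends agree. In that case $R(n,N)\to\operatorname{err}(q^*)$ for any maximizer $q^*$.

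**Remark 2.** Denote the common value by $e(\alpha,\kappa)$. It is nonincreasing in both arguments, because $R$ is. Hence $\bar e(\kappa)=\lim_{\alpha\uparrow\kappa}e(\alpha,\kappa)$ is nonincreasing. Monotonicity then shows that, with unknown covariance and no unlabeled data, $R(n,n)\to\bar e(\alpha)$ for all but countably many $\alpha>1$.

**Remark 3.** For finite $\kappa$, the upper bound is attained by the invariant classifier in (1). The lower bound is approached by covariances that differ from the identity in finitely many eigenvalues, all close to $1-1/\kappa$. These are small spikes of the kind emphasized in [11].

**Remark 4.** We do not claim that the optimal classifier is computationally efficient. Targets that violate Assumption 2 are covered by Theorems 1 and 2, but not by the exact formula.

## IV. Examples

### A. Quadratic decision rules

Let $Y=\operatorname{sign}(w^TS_dw)$, with $\operatorname{tr}S_d=0$ and $\|S_d\|_F=1$. Suppose the eigenvalues, ordered by modulus, converge to $\lambda_1,\lambda_2,\dots$. By sign symmetry, $M$ is diagonal in an eigenbasis of $S_d$. Up to relabeling and irrelevant coordinates, the central limit theorem gives the core
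$$Y=\operatorname{sign}\Big(\sum_j\lambda_j\big((w^{(j)})^2-1\big)+\sigma g\Big),\qquad\sigma^2=2\Big(1-\sum_j\lambda_j^2\Big),$$
where $g$ is independent standard normal noise. Spikes of both signs survive, and the remaining spectrum becomes label noise.

### B. Wide committees

Let $Y=\operatorname{sign}\sum_{j\le d}\varphi(w^{(j)})$, where $\varphi$ is odd and Lipschitz and $b=\mathbb E[g\varphi(g)]\ne0$. By permutation symmetry, the only spike of $M$ lies along $(1,\dots,1)$. If $z$ is the standardized projection on this direction, the core is
$$Y=\operatorname{sign}\Big(bz+\sqrt{\mathbb E\varphi(g)^2-b^2}\;g\Big).$$
This is a reduction of the type found in [3], [4], and it remains valid with unknown covariance.

## Appendix

We use five published facts.

**(F1)** If $\phi$ has Haar mean zero on $SO(p)$, $p\ge3$, and is 1-Lipschitz for the geodesic Frobenius distance, then $\mathbb Ee^{\lambda\phi}\le e^{C\lambda^2/p}$ [17].

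**(F2)** Let $O\sim\mu$, and take disjoint pairs of its columns. Their relative entropies with respect to a uniform orthonormal pair sum to at most $2D(\mu)$ [18]. Indeed, each coordinate rotation moves at most two pairs. This gives the inequality for Fisher information, which integrates along the heat flow.

**(F3)** Let $x,x'$ be a uniform pair of unit vectors at angle $\theta$. Harmonics of different degrees at $x$ and $x'$ are uncorrelated. A harmonic $b$ of degree $j$ satisfies $\mathbb Eb(x)b(x')=\|b\|_2^2P_j(\cos\theta)$. Here $P_j(\cos\theta)=\mathbb E(\cos\theta+i\zeta\sin\theta)^j$, and $\zeta$ is a coordinate of a uniform point of $S^{d-2}$ [19].

**(F4)** Let $Z$ be a random matrix with finite moments, and let $u=Zh^{1/2}+\Xi$ with independent standard Gaussian $\Xi$. Then $I(Z;u)$ is concave in $h\succeq0$, with gradient $\frac12\mathbb E(Z-\mathbb E[Z|u])^T(Z-\mathbb E[Z|u])$ [20].

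**(F5)** A standard Gaussian $N\times(N-m)$ matrix $W$, with $N-m\ge2$, satisfies $\mathbb P\big(\|W^+\|\ge ex\sqrt N/(m+1)\big)\le x^{-(m+1)}$ for $x\ge1$ [21].

Three lemmas precede the proofs of the theorems.

**Lemma 1.** Let $d\ge6$ and $\ell\ge2$. If a scalar function $b$ with $\|b\|_2\le1$ contains only spherical degrees above $\ell$, then
$$\|T_\mu b\|_1\le C\sqrt{(1+D(\mu)/d)/\log\ell}.$$

*Proof.* Fix a function $g$ with $|g|\le1$. For an orthonormal pair $x=(x_1,x_2)$, write $x_\theta=x_1\cos\theta+x_2\sin\theta$. With $\theta$ uniform and $\rho$ an independent copy of $\|w\|$, define
$$S(x,x')=\mathbb E_{\rho,\theta}\,g(\rho x_\theta)\,b(\rho x'_\theta).$$
Let $\mathbb P$ be the law of $(x,O^Tx)$, where $x$ is uniform and $O\sim\mu$. Let $\mathbb Q$ be the law of two independent uniform pairs.

We have $\langle g,T_\mu b\rangle=\mathbb E_{\mathbb P}S$. The second marginal of $\mathbb P$ is uniform, so $\mathbb E_{\mathbb P}S^2\le1$. Applying (F2) to $O^T$ in a uniformly random basis gives
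$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le\frac{2D(\mu)}{\lfloor d/2\rfloor}\le \frac{5D(\mu)}d.$$

By (F3), $|P_j(\cos\theta)|\le\mathbb E\exp(-j(1-\zeta^2)\sin^2\theta/2)$. The average over $\theta$ is at most $Cj^{-1/2}\mathbb E(1-\zeta^2)^{-1/2}\le Cj^{-1/2}$. Jensen's inequality in $\rho$, together with (F3) and $|g|\le1$, now gives $\mathbb E_{\mathbb Q}S^2\le C\ell^{-1/2}$.

Thus $\mathcal E=\{|S|>\ell^{-1/8}\}$ has $\mathbb Q(\mathcal E)\le C\ell^{-1/4}$. We conclude from
$$\mathbb P(\mathcal E)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2}{\log(1/\mathbb Q(\mathcal E))},\qquad|\mathbb E_{\mathbb P}S|\le\ell^{-1/8}+\mathbb P(\mathcal E)^{1/2}.$$
This proves the lemma for large $\ell$. For bounded $\ell$, use $\|T_\mu b\|_1\le1$. ∎

**Lemma 2.** The conclusion of Theorem 4 holds when the target is a fixed Lipschitz function $F$ of the first $k$ coordinates, with all components bounded away from zero.

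*Proof.* Let $Z$ consist of the first $k$ columns of $W$, with rows $z_i$, and let $P$ project onto its column space. Given $Z$, draw independent $a_1,a_2,\ldots\sim N(0,I_N-P)$, and put $V_m=\{a_1,\dots,a_m\}^\perp$.

Jointly with $Z$, the space $V_m$ is distributed as the column space of a Gaussian $N\times(N-m)$ matrix that begins with $Z$. Given $V_m$, the vectors $a_1,\dots,a_m$ are independent of $Z$, and $Z$ has density proportional to
$$\det(Z^TZ)^{m/2}e^{-\|Z\|_F^2/2}\quad\text{on }V_m^k.\tag{3}$$

Put $t=1-1/\kappa$, fix $t_1\in(t,1)$, and consider $m\le t_1N$. For a $k\times k$ matrix $h\succeq0$, also observe $u=Zh^{1/2}+\Xi$. With $\gamma$ denoting standard Gaussian measure, define
$$\Phi_N(m,h)=\frac1N\mathrm{KL}\big(\mathbb P_{y,u,a_1,\dots,a_m}\,\|\,\mathbb P_y\otimes\gamma\big).$$
Write $\langle\cdot\rangle$ for posterior expectation, and use primes for a conditionally independent copy. Put $Q=\langle Z\rangle^T\langle Z\rangle/N$ and $\bar Q=\mathbb EQ$. By (F4), $\Phi_N$ is convex in $h$ with gradient $\bar Q/2$. Its initial value is
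$$\psi(h):=\Phi_N(0,h)=\tfrac12\operatorname{tr}h-\tfrac12\log\det(I+h)+I(y_1;u_1).$$

The posterior is (3) reweighted by
$$\prod_iF_{y_i}(z_i)\,\exp\big(\operatorname{tr}(u^TZh^{1/2})-\tfrac12\|Zh^{1/2}\|_F^2\big).\tag{4}$$
Let $\mathcal Z$ be the mean of (4) under (3). The posterior score is the projection onto $V_m^k$ of
$$mZ(Z^TZ)^{-1}-Z+\nabla\textstyle\sum_i\log F_{y_i}(z_i)+\Xi h^{1/2}.$$
Its mean squared norm is at most $CN(1+\|h\|)$. For a unit vector $\xi$, integration by parts shows that $(Z-\langle Z\rangle)\xi$ and the score applied to $\xi$ have mean inner product $-(N-m)$. Cauchy–Schwarz therefore gives
$$I-\bar Q\succeq c(1+\|h\|)^{-1}I.\tag{5}$$
In Steps 1 to 3, constants are uniform over bounded $h$.

*Step 1: bounded increments.* Let $\Theta=(1-\|PP'\|^2)^{-1}$. With respect to the uniform law on $k$-dimensional subspaces of $V_m$, the posterior of $P$ has density at most $e^{\|u\|_F^2/2}/\mathcal Z$.

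Since $\mathcal Z$ is the conditional density of $(y,u)$ with respect to counting measure times $\gamma$, we have $\mathbb P(\mathcal Z\le e^{-xN})\le L^Ne^{-xN}$. So for large $x$, the posterior density is at most $e^{2xN}$ outside an event of probability $2e^{-cxN}$.

Under the uniform law and for fixed $P'$, a net of the unit sphere in the range of $P'$ shows that $\Theta\ge1/\epsilon$ has probability at most $(C\epsilon)^{cN}$. Take $x$ to be a small multiple of $\log(1/\epsilon)$. Then $\mathbb P(\Theta\ge1/\epsilon)\le\epsilon^{c'N}$ for small $\epsilon$. Every fixed moment of $\Theta$ is thus bounded for large $N$.

For $0\preceq P_1,P_2\prec I$, the $\gamma$-densities of $N(0,I-P_1)$ and $N(0,I-P_2)$ have inner product
$$\det(I-P_1P_2)^{-1/2}\tag{6}$$
in $L^2(\gamma)$. Apply this to $\beta P$ and let $\beta\uparrow1$. It follows that the conditional law of $a_{m+1}$ given the observations has a $\gamma$-density $\Lambda$ with
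$$\|\Lambda\|_2^2=\langle\det(I-PP')^{-1/2}\rangle\le\langle\Theta^{k/2}\rangle.$$
Consequently,
$$0\le\Delta_m:=N\big(\Phi_N(m+1,h)-\Phi_N(m,h)\big)=\mathbb E\int\Lambda\log\Lambda\,d\gamma\le C.$$
Along a subsequence, $\Phi_N(\lfloor sN\rfloor,h)$ therefore converges locally uniformly to a function $\Phi(s,h)$ that is convex in $h$.

*Step 2: concentration.* Fix $s>0$ and $m=\lfloor sN\rfloor$. We claim that $\operatorname{Var}\log\mathcal Z\le CN$. Represent $V_m$ as the column space of a Gaussian matrix $W$ beginning with $Z$.

Changing one label changes $\log\mathcal Z$ by at most $C$, so the variance given $(W,\Xi)$ is $O(N)$. The gradient of the conditional mean has three contributions.

- The label probabilities contribute $O(1)$ per row.
- The gradient in $u$ is $\langle Z\rangle h^{1/2}$.
- A unit displacement of $W$ rotates $V_m$ at speed at most $2\|W^+\|$ in operator norm. Rotating the integration variable in (4) bounds this contribution by $C\|W^+\|(N+\|u\|_F^2+\langle\|Z\|_F^2\rangle)$.

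By (F5), the total has mean square $O(N)$. The Gaussian Poincaré inequality proves the claim.

*Step 3: the limiting increment.* Suppose that $\Phi(s,\cdot)$ is differentiable at $h\succ0$, and put $Q_*=2\nabla\Phi(s,h)$. By convexity, $\bar Q\to Q_*$ and
$$\omega(\delta):=\limsup_N\operatorname{tr}\big(\bar Q(h+\delta I)-\bar Q(h)\big)\to0\quad\text{as }\delta\downarrow0.$$
Let $\Sigma$ be the posterior covariance of the vectorized $Z$. Linear estimation from an extra observation $\sqrt\delta Z+\Xi'$ reduces the squared error by at least $\delta\|\Sigma\|^2/(1+\delta\|\Sigma\|)\ge\|\Sigma\|-1/\delta$. Hence $\limsup\mathbb E\|\Sigma\|/N\le\omega(\delta)$ for every $\delta$, and so $\mathbb E\|\Sigma\|=o(N)$.

Next fix $0\preceq b\preceq I$, and observe a Brownian motion with drift $Zb^{1/2}$ for times $\sigma\le\delta$. The resulting normalizer $\mathcal Z_\sigma$ has the law of $\mathcal Z$ at $h+\sigma b$. Itô's formula gives
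$$\log\mathcal Z_\delta-\log\mathcal Z_0=\frac N2\int_0^\delta\operatorname{tr}(bQ_\sigma)\,d\sigma+\text{a martingale of variance }O(N).$$
Orthogonality of martingale increments gives $\mathbb E\|\langle Z\rangle_\sigma-\langle Z\rangle\|_F^2\le N(\omega(\delta)+o(1))$. With Step 2, this yields
$$\limsup\mathbb E|\operatorname{tr}b(Q-\bar Q)|\le C\sqrt{\omega(\delta)}.$$
Thus $Q\to Q_*$ in probability. Since $\mathbb E\|\Sigma\|=o(N)$, both $Z^TZ'/N$ and $Z^T\langle Z\rangle/N$ also converge to $Q_*$.

By (5), $\|Q_*\|<1$. Let $P_0=\langle Z\rangle\langle Z\rangle^T/N$ if $\|Q\|\le(1+\|Q_*\|)/2$, and $P_0=0$ otherwise. Let $\Lambda_0$ be the $\gamma$-density of $N(0,I-P_0)$. By (6),
$$\mathbb E\|\Lambda-\Lambda_0\|_2^2=\mathbb E\big\langle\det(I-PP')^{-1/2}-2\det(I-PP_0)^{-1/2}+\det(I-P_0^2)^{-1/2}\big\rangle.$$
Each determinant converges to $\det(I-Q_*^2)$, and Step 1 supplies uniform integrability. The right side therefore tends to zero. Using $|x\log x-y\log y|\le C(|x-y|^{1/2}+|x-y|(x+y))$, we obtain
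$$\Delta_m\to G(Q_*),\qquad G(Q):=-\tfrac12\big[\log\det(I-Q)+\operatorname{tr}Q\big].$$
By Fubini's theorem and dominated convergence, for almost every $h$,
$$\Phi(s,h)=\psi(h)+\int_0^sG(2\nabla\Phi(\sigma,h))\,d\sigma.\tag{7}$$

*Step 4: solving (7).* The function $G$ is convex. For $a\succeq0$,
$$G(Q)-\tfrac12\operatorname{tr}(aQ)\ge-G^*(a),\qquad G^*(a):=\tfrac12\big[\operatorname{tr}a-\log\det(I+a)\big],$$
with equality at $a=2\nabla G(Q)=Q(I-Q)^{-1}$.

Mollify $\Phi$ in $h$ by averaging over small positive definite shifts, and call the result $\Phi^\epsilon$. The residual $E^\epsilon=\partial_s\Phi^\epsilon-G(2\nabla\Phi^\epsilon)$ is nonnegative by Jensen's inequality, and tends to zero locally in $L^1$. Along any path with $h'(\sigma)=a(\sigma)\succeq0$,
$$\Phi^\epsilon(t,h(0))=\Phi^\epsilon(0,h(t))+\int_0^t\big[G(2\nabla\Phi^\epsilon)-\operatorname{tr}(a\nabla\Phi^\epsilon)+E^\epsilon\big](t-\sigma,h(\sigma))\,d\sigma.$$
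The constant choice $a=r/t$ gives $\Phi(t,0)\ge\psi(r)-tG^*(r/t)$.

For the reverse inequality, choose $a=2\nabla G(2\nabla\Phi^\epsilon)$. By (5), this field grows at most linearly, so paths from a bounded set stay bounded, uniformly in $\epsilon$. Its divergence is a positive multiple of the trace of a product of two positive semidefinite Hessians. The flow therefore does not decrease volume, and the residual term vanishes after averaging $h(0)$ over a small ball in the cone. Apply Jensen's inequality to $G^*$, let $\epsilon\to0$, and shrink the ball to the origin. This gives
$$\Phi(t,0)=\sup_{r\succeq0}\{\psi(r)-tG^*(r/t)\}.$$

Substituting $q=r(I+r)^{-1}$ turns $\kappa\Phi(t,0)$ into $\max_q\{\kappa J(q)-\mathcal C_\kappa(q)\}$. Only the leading $k\times k$ block matters, by eigenvalue interlacing. Finally,
$$N\Phi_N(m,0)=I(y;V_m)+\mathrm{KL}(\mathbb P_{a_1,\dots,a_m}\|\gamma).$$
The last term is $o(N)$, by the formula just proved with constant $F$. Take $m=N-d$. ∎

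For the next lemma, let $\nu_{p,a}$ be the law on $p\times p$ matrices with density proportional to $|\det K|^ae^{-\|K\|_F^2/2}$. It is the law of a Gaussian $(p+a)\times p$ matrix written in an orthonormal basis of its column space.

**Lemma 3.** Fix $k$. Let $N/d\to\kappa\in(1,\infty)$ and $m=N-d$. Let $Z$ be the first $k$ columns of a Gaussian $N\times d$ matrix $W$, and put $\hat Z=Z(Z^TZ)^{-1/2}$ and $X=WA_0^T$. Let $O$ be Haar on $O(d)$ and $\Gamma\sim\nu_{k,m}$, with $W,O,\Gamma$ independent.

1. If $A_0=O\operatorname{diag}(\Gamma^T/\sqrt N,I)$, then $I(\hat Z;X\mid V)=O(1)$.
2. If $A_0=O$, then $I(\hat Z;X\mid V)\le kd^2/(4m)+O(1)$.

*Proof.* Under $\nu_{p,a}$, the variable $\det(K)^2$ is a product of independent $\chi^2_{a+1},\dots,\chi^2_{a+p}$ variables. Hence $\operatorname{Var}\log|\det K|\le p/(2a)$. These laws form an exponential family in $a$, so
$$\mathrm{KL}(\nu_{p,a}\|\nu_{p,b})\le\frac{p(a-b)^2}{4\min(a,b)}.\tag{8}$$

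Consider a matrix with independent blocks,
$$K=\begin{pmatrix}K_{11}&K_{12}\\0&K_{22}\end{pmatrix}O^T,\tag{9}$$
where $K_{12}$ is standard Gaussian. If $K_{11}\sim\nu_{k,m}$ and $K_{22}\sim\nu_{d-k,m+k}$, then $K\sim\nu_{d,m}$. For $m=0$, this is the decomposition of a Gaussian matrix along the span of its last $d-k$ rows. The general case follows by reweighting with $|\det K|^m$.

Use $\nu_{d,m}$, in any orthonormal basis of $V$, as a reference law for $X$ given $V$. It does not depend on the basis. In a basis beginning with $\hat Z$, the matrix $X$ has the form (9) with $K_{22}\sim\nu_{d-k,m}$. By (8), this block contributes at most $k^2d/(4m)=O(1)$ to the relative entropy.

In case 1, condition on $(Z,V)$ and put $S=Z^TZ/N$. Then $K_{11}=S^{1/2}\Gamma$, which contributes
$$\tfrac12(m+k)(\operatorname{tr}S-k-\log\det S).$$
Its mean is $O(1)$, since $\mathbb ES=I$ and $\mathbb E\log\det S=O(1/N)$. So $I(\hat Z;X|V)\le I(Z;X|V)=O(1)$.

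In case 2, condition on $(\hat Z,V)$. Absorbing a Haar $k\times k$ factor from $O$ gives $K_{11}\sim\nu_{k,N-k}$. Now apply (8). ∎

**Proof of Theorem 1.** Fix one component $b$ of $f-f^{[k]}$. The correction is an average over the group $SO(d-k)$ acting on the last coordinates. Thus $\|b\|_2\le1$, and each spherical degree of $b$ has mean zero under this group.

Let $a$ be a skew-symmetric matrix supported on the last $d-k$ coordinates. It annihilates $f^{[k]}$, and acts on a $j$-tensor as a sum over its $j$ slots. The eigenvalues of $M$ beyond the $k$-th are at most $1/k$, so
$$\Big\|\frac{d}{ds}\Big|_{s=0}e^{sa}b_{\le\ell}\Big\|_2^2\le\ell^2\operatorname{tr}(aMa^T)\le\frac{\ell^2}{k}\|a\|_F^2.$$
For $|g|\le1$, set $\phi(O)=\langle g,Ob_{\le\ell}\rangle$. On each coset $O\cdot SO(d-k)$, this function has mean zero and Lipschitz constant $\ell/\sqrt k$. By (F1),
$$\mathbb E_{\rm Haar}e^{\lambda\phi}\le\exp\big(C\lambda^2\ell^2/(kd)\big).$$
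The inequality $\lambda\int\phi\,d\mu\le D(\mu)+\log\mathbb E_{\rm Haar}e^{\lambda\phi}$ now gives
$$\|T_\mu b_{\le\ell}\|_1\le C\ell\sqrt{D(\mu)/(kd)}.$$
Take $\ell=2k^{1/4}$, apply Lemma 1 to $b_{>\ell}$, and sum over the components. ∎

**Proof of Theorem 3.** Let $F_K$ be the conditional expectation of $f_\infty$ given the first $K$ coordinates $z$. We first show that, for fixed $K\ge2$ and uniformly in $\mu$,
$$\|T_\mu(f_d-F_K)\|_1\le CL\sqrt{\frac{1+D(\mu)/d}{\log K}}+o(1).\tag{10}$$
By Theorem 1, we may replace $f_d$ by $f_d^{[K]}$.

Put $z'=\sqrt d\,z/\|w\|$. Then $z'-z\to0$ in every $L^p$ with $p<\infty$, and the law of $z'$ converges to that of $z$ in total variation. Together with Assumption 2, this gives $f_d^{[K]}-F_K=b_d(z')+o(1)$ in $L^2$, where the components of $b_d$ are bounded by one.

By Assumption 3, $\mathbb E\,b_d(z')p(z')\to0$ for every polynomial $p$. The part of $b_d(z')$ of spherical degree at most $K$ is its projection onto polynomials in $z'$ of degree at most $K$. This space has fixed dimension and a nonsingular limiting Gram matrix, so the projection tends to zero. Lemma 1 bounds the remaining part, which proves (10).

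Let $B$ be Haar on $SO(d)$, conditioned on $\max_{j\le k}\|Be_j-e_j\|\le\eta$. Choose $\eta\le1$, independently of $d$, so that $\|BF-F\|_1\le\varepsilon$ on this event. A covering argument shows that the event has probability at least $(\eta/3)^{kd}$.

The matrix $W'=WB^T$ is independent of $B$. Let $\mu_i$ be the posterior of $B$ given $(w_j',y_j)_{j<i}$. Then
$$\mathbb ED(\mu_i)\le kd\log(3/\eta)+N\log L=O(d),\qquad\mathbb P(y_i=\cdot\mid W',y_{<i})=T_{\mu_i}f_d(w_i').$$
For $K\ge k$, we have $\|F_K-F\|_1\le\varepsilon$. Taking first $K$ and then $d$ large in (10) gives $\mathbb E\|T_{\mu_i}f_d-F\|_1\le3\varepsilon$ for all $i$.

Now generate $\tilde y_1,\tilde y_2,\dots$ in order, as in [22]. At step $i$, maximally couple the conditional law of $y_i$ with $F(w_i')$. Given $W'$ and all earlier labels of both kinds, $\tilde y_i$ has law $F(w_i')$. The probability of disagreement is at most $3\varepsilon/2$. ∎

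**Proof of Theorem 4.** Choose $F$ as in Lemma 2 with $\|f_\infty-F\|_1\le\varepsilon<1/4$, and apply Theorem 3. The matrices $W$ and $W'$ have the same column space. Let $H_b$ be the binary entropy, and put $\vartheta(\varepsilon)=H_b(2\varepsilon)+2\varepsilon\log L$. Fano's inequality gives
$$|I(y;V)-I(\tilde y;V)|\le N\vartheta(\varepsilon).$$
Apply Lemma 2 to $\tilde y$. As $\varepsilon\to0$, the function $J$ associated with $F$ converges uniformly to that associated with $f_\infty$. ∎

**Proof of Theorem 5.**

*Step 1: mixed labels.* Let $\kappa<\infty$. Consider label types $Y_1=Y,Y_2,\dots,Y_p$. Each is either a finite-valued randomized function of $Y$, or $\operatorname{sign}(\xi^Tw)$ for a finitely supported unit vector $\xi$. Put $J_j(q)=I(Y_j;v)$.

For $\beta\ge0$ with $\sum_j\beta_j\le\kappa$, independently give each point a label of type $j$ with probability $\beta_j/\kappa$, and otherwise no label. The type is revealed. This defines another target, which satisfies (10) for large $K$ by linearity. The proofs of Theorems 3 and 4 use the assumptions only through (10). Hence
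$$\mathcal I_d(\beta):=\frac1dI(\text{labels};V)\to\mathcal F(\beta):=\max_q\Big\{\sum_j\beta_jJ_j(q)-\mathcal C_\kappa(q)\Big\}.$$
Labels at different points are independent, so the chain rule gives
$$\partial_j\mathcal I_d(\beta)=\frac N{\kappa d}\,I(Y_j\text{ at point }N;\ V,\text{ labels of the other points}).\tag{11}$$
This is nondecreasing in every coordinate of $\beta$. Therefore, for $b,b'\ge0$ in the admissible range,
$$\mathcal F(\beta+b+b')-\mathcal F(\beta+b)\ge\mathcal F(\beta+b')-\mathcal F(\beta).\tag{12}$$
By (2), this also holds for $\kappa=\infty$.

*Step 2: the maximizers generically give the same prediction.* Fix $0<\alpha<\kappa$ and write $\mathcal S=\mathcal S(\alpha,\kappa)$. By compactness, the derivative of $\mathcal F$ at $(\alpha,0,\dots,0)$ in a direction $b\ge0$ is $\max_{q\in\mathcal S}\sum_jb_jJ_j(q)$. By (12), it is superadditive in $b$.

A maximizer of $\sum_jJ_j$ over $\mathcal S$ must therefore maximize each $J_j$ over $\mathcal S$. By the finite intersection property, one $q^+\in\mathcal S$ does so for all label types at once. For a sign label, $J_j(q)$ is strictly increasing in $\xi^Tq\xi$. Hence $q\preceq q^+$ for every $q\in\mathcal S$.

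Call $\alpha$ *regular* if the convex function $\alpha\mapsto\max\Psi_{\alpha,\kappa}$ is differentiable there. All but countably many values are regular, and at such a value $J$ is constant on $\mathcal S$. Since $q\preceq q^+$, we can couple the two observations so that $p_q=\mathbb E[p_{q^+}\mid v]$. Strict concavity of entropy then forces $p_q=p_{q^+}$ almost surely. Thus all maximizers give the same law of $p_q$, and the same error $e(\alpha,\kappa)$.

*Step 3: the invariant error.* Let $\kappa<\infty$, let $\alpha<\kappa$ be regular, and let $Y_2$ be a randomized function of $Y$. Both $J$ and $J_2$ are constant on $\mathcal S$, so
$$\mathcal F(\alpha+a,b)=\mathcal F(\alpha,0)+aJ(q^+)+bJ_2(q^+)+o(|a|+b).$$
Replacing some labels by randomized functions of them cannot increase (11). Consequently,
$$\frac{\mathcal I_d(\alpha-\delta,\delta)-\mathcal I_d(\alpha-\delta,0)}\delta\le\partial_2\mathcal I_d(\alpha,0)\le\frac{\mathcal I_d(\alpha,\delta)-\mathcal I_d(\alpha,0)}\delta.$$
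Letting $d\to\infty$ and then $\delta\to0$ gives $\partial_2\mathcal I_d(\alpha,0)\to J_2(q^+)$.

Let $\hat p$ be the conditional law of $y_N$ given $V$ and the other revealed labels at $\beta=(\alpha,0)$. Take $Y_2$ binary, with $\mathbb P(Y_2=1\mid Y=y)=\frac13+s\theta_y$. Since $\mathbb Ef_d\to\mathbb Ef_\infty$, every distributional limit $p$ of $\hat p$ satisfies
$$\mathbb EH_b(\tfrac13+s\,\theta^Tp)=\mathbb EH_b(\tfrac13+s\,\theta^Tp_{q^+})$$
for all $\theta\in\mathbb R^L$ and all small $s$. No derivative of $H_b$ vanishes at $1/3$, so all moments of $p$ and $p_{q^+}$ agree. Hence $1-\mathbb E\max_y\hat p(y)\to e(\alpha,\kappa)$.

The number of revealed labels is $(\alpha+o(1))d$ in probability. By monotonicity,
$$\begin{aligned}\limsup R^{\rm inv}(n,N)&\le e(\alpha,\kappa)&&\text{if }\lim n/d>\alpha,\\ \liminf R^{\rm inv}(n,N)&\ge e(\alpha,\kappa)&&\text{if }\lim n/d<\alpha.\end{aligned}\tag{13}$$

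*Step 4: the upper bound.* Return to the parameters of Assumption 1. Apply (1) and (13) at regular values $\alpha'\uparrow\alpha$. Limits of maximizers are maximizers and $\operatorname{err}$ is continuous, so the upper bound follows. With known covariance, the learner can simulate unlabeled points, so we use finite $\kappa'$ and let $\kappa'\to\infty$.

*Step 5: the lower bound.* Fix $\delta>0$ and put $j=\lfloor\delta d\rfloor$. If $\kappa<\infty$, use $N'=N+2j$ points and $\kappa'=\kappa+2\delta$. If $\kappa=\infty$, use $N'=\lceil\kappa'd\rceil$ points for a large finite $\kappa'$.

Apply Theorem 3 with accuracy $\varepsilon$, choosing $F$ and $k$ independently of $\kappa'$. Give $A$ the prior $A=A_0B$. Here $A_0$ is independent of everything else, and is taken from case 1 of Lemma 3 for unknown covariance and from case 2 for known covariance. Then $X=W'A_0^T$.

Form $\hat Z$ from $W'$. Since $F$ is Lipschitz, generating $\tilde y$ from the rows of $\sqrt{N'}\hat Z$ increases the disagreement probabilities by only $o(1)$. These labels depend on $X$ only through $\hat Z$. Data processing and Fano's inequality give
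$$I(y_1,\dots,y_{n+j};X\mid V)\le I(\hat Z;X\mid V)+(n+j)\vartheta(\varepsilon)+o(d)=:\mathcal D.$$
By the chain rule, some $i\in(n,n+j]$ satisfies $I(y_i;X\mid V,y_{<i})\le\mathcal D/j$.

Any learner for the original problem can predict $y_i$ using the first $n$ labeled points and the last $N-n$ unlabeled points. Pinsker's inequality therefore gives
$$R(n,N)\ge R^{\rm inv}(n+j,N')-\sqrt{\mathcal D/(2j)}.$$
By (13), the first term has lower limit at least $e(\alpha',\kappa')$ for any regular $\alpha'\in(\alpha+\delta,\alpha+2\delta)$.

By Lemma 3, $\limsup\mathcal D/d\le(\alpha+\delta)\vartheta(\varepsilon)$ for unknown covariance. For known covariance there is an additional term $k/(4(\kappa'-1))$, and we first let $\kappa'\to\infty$. In both cases, let $\varepsilon\to0$ and then $\delta\to0$. Since limits of maximizers are maximizers, the lower bound follows. ∎
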